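\documentclass[a4paper,10pt]{article}

\usepackage{a4wide,amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}

\begin{document}

\title{An Exact Consistency Criterion for the Discrepancy Principle in Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrepancy principle selects the bandwidth of a kernel density estimator so that the Kolmogorov or Kuiper distance between the smoothed and the empirical distribution function equals a threshold $s(n)$. Mildenberger (2011) proved $L_1$-consistency under a H\"older condition, for thresholds of larger order than $(\log\log n/n)^{1/2}$. We obtain necessary and sufficient conditions. They apply to every density and, for the usual kernels, to regularly behaved thresholds throughout the range $1/n\ll s(n)\ll 1$. For $s(n)\asymp n^{-\gamma}$, $0<\gamma<1$, consistency holds exactly when the modulus of continuity of the distribution function is $o(t^\gamma)$. In particular, the rules based on fixed Kolmogorov or Kuiper quantiles are consistent for all square-integrable densities. Closer to $1/n$ the criterion changes its form, and we determine the exact point, near $\log n/(n\log\log n)$, at which consistency becomes impossible.
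\end{abstract}

\section{Introduction}

We determine for which densities the \emph{discrepancy principle} yields an $L_1$-consistent kernel estimator.

Let $X_1,X_2,\dots$ be iid with density $f$ and distribution function $F$, and let $F_n$ be the empirical distribution function of the first $n$ observations. A \emph{kernel of order} $\ell\ge1$ is a function $K$ with $\int(1+|u|^\ell)|K(u)|du<\infty$ and $\int K=1$, whose moments of orders $1,\dots,\ell-1$ vanish and whose $\ell$-th moment $k_\ell$ does not. It may take negative values. We write $K_h=h^{-1}K(\cdot/h)$, $\KK(x)=\int_{-\infty}^xK$ and
\[
\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat F_n^h=F_n*K_h,\qquad F_h=F*K_h .
\]
The distance $d$ is either the Kolmogorov distance $d_\infty(F,G)=\|F-G\|_\infty$ or the Kuiper distance of a fixed order $k$ \citep{DK},
\[
d_{kuip,k}(F,G)=\sup_{a_1\le b_1\le\dots\le a_k\le b_k}\sum_{i=1}^k|(F-G)(b_i)-(F-G)(a_i)|.
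\]
We put $c_d=1$ in the first case and $c_d=2k$ in the second, so that $d_\infty\le d\le c_dd_\infty$. The discrepancy principle takes as bandwidth a solution of
\begin{equation}\label{dp}
D_n(h):=d(F_n,\hat F_n^h)=s(n).
\end{equation}
The \emph{threshold function} $s$ is always assumed to satisfy $s(n)\to0$ and $ns(n)\to\infty$.

The principle goes back to the work of \citet{Mor} on ill-posed problems. In density estimation, thresholds $cn^{-1/2}$ correspond to goodness-of-fit tests at a fixed level and were proposed by \citet{Dav}, \citet{Vap} and \citet{HW}. \citet{AV} use a multiple of $(\log\log n/n)^{1/2}$. \citet{ELR} use $0.35n^{-2/5}$, which gives a bandwidth of optimal order for smooth densities.

The closest earlier work, and the most general consistency result known to us, is due to \citet[Theorem 2.2 and Corollary 2.1]{Mil}. For $K\ge0$ he proves almost sure $L_1$-consistency if $F$ is H\"older continuous with exponent $\alpha$ and
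\begin{equation}\label{old}
n^\alpha s(n)\to\infty,\qquad (\log\log n/n)^{1/2}=o(s(n)).
\end{equation}
His Theorem 2.3 gives inconsistency for compactly supported kernels if $d_\infty(F,F_h)\ge ch^\varepsilon$ for small $h$ and $n^\varepsilon s(n)\to0$, where $\varepsilon<1/2$. The two results leave a gap, and the second condition in \eqref{old} excludes all the rules based on a fixed level.

Section 2 closes this gap. Let $\Delta_tG=G(\cdot+t)-G$ and
\[
\omega(t)=\|\Delta_tF\|_\infty,\qquad \omega_2(t)=\sup_{0<u\le t}\|\Delta_u^2F\|_\infty .
\]
For $\ell\ge2$ and regular thresholds between $\log n/n$ and a negative power of $n$, our main result (Theorem \ref{main}) says that the estimator is consistent if and only if
\[
\omega_2(1/n)+\sqrt{\omega(1/n)\log n/n}=o(s(n)).
\]
The same theorem gives the exact criterion for smaller thresholds, where it involves an $L_p$-norm whose exponent grows with $n$. It also shows that consistency in probability for one choice of the solution of \eqref{dp} implies almost sure consistency for all choices. Theorem \ref{slow} treats slowly decaying thresholds. In Section 3 we obtain, as a by-product, the asymptotic value of the bandwidth for smooth densities under all the rules mentioned above. Section 4 concludes.

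\section{Existence and consistency}

The letters $c$ and $C$ denote positive constants that may change from line to line and may depend on $K$, $d$ and $f$. They do not depend on $n$ or on the parameter $M\ge1$ used below. We put
\[
q_n=n\,\omega(1/n),\qquad N_n(t)=n\|\Delta_tF_n\|_\infty .
\]
Thus $N_n(t)$ is the largest number of observations in a half-open interval of length $t$. We have $\omega(ut)\le(1+u)\omega(t)$, the same inequality for $N_n$, and $\omega_2(ut)\le(1+u)^2\omega_2(t)$.

The second condition in \eqref{old} comes from bounding $F_n-F$ globally. However, $D_n(h)$ only involves increments of $F_n$ over distances of order $h$. The following standard estimates exploit this. For the oscillation of $F_n$ see \citet{Stu} and \citet{MSW}, and for related bounds on $\hat F_n^h-F_n$ with bounded $f$ see \citet{GN}.

\begin{lemma}\label{bounds}
\begin{enumerate}
\item We have $nD_n(h)\le CN_n(h)$, and $\PP(N_n(t)>j)\le n\,(en\omega(t)/j)^j$ for $j\in\mathbb N$.
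\item Almost surely, for all large $n$ and all $h>0$,
\[
|D_n(h)-d(F,F_h)|\le C\left(\sqrt{\omega(h)\log n/n}+\log n/n\right).
\]
\item If $\ell\ge2$, then $d(F,F_h)\le C\omega_2(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded measurable $G$,
\begin{equation}\label{local}
\|G-G*K_h\|_\infty\le\int\|\Delta_{h|u|}G\|_\infty|K(u)|du .
\end{equation}
1. The first claim is \eqref{local} with $G=F_n$. If $N_n(t)>j$, then some interval $[X_i,X_i+t]$ contains $j$ further observations. This has probability at most $n\binom nj\omega(t)^j$.

2. Apply Bernstein's inequality to the number of the uniform variables $F(X_i)$ in each of the $O(n^2)$ intervals with endpoints in $\{0,1/n,\dots,1\}$. Every subinterval of $[0,1]$ lies between two such intervals, the smaller possibly empty, whose lengths differ by at most $2/n$. By the Borel--Cantelli lemma, almost surely for large $n$ and all $t$,
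\[
\|\Delta_t(F_n-F)\|_\infty\le C\left(\sqrt{\omega(t)\log n/n}+\log n/n\right).
\]
Now use \eqref{local} with $G=F_n-F$.

3. Let $G$ be the convolution of $F$ with the triangular density on $[-h,h]$. Then $\|F-G\|_\infty\le\omega_2(h)/2$ and $\|G''\|_\infty\le h^{-2}\omega_2(h)$. Since $\int uK(u)du=0$, Taylor's formula gives $\|G-G*K_h\|_\infty\le C\omega_2(h)$, and the claim follows.
\end{proof}

Let $H_n$ be the set of solutions of \eqref{dp}. The next lemma is essentially Lemma 2.1 and Theorem 2.1 of \citet{Mil}. We include a short proof.

\begin{lemma}\label{exist}
There is an $n_0$ such that, almost surely, $H_n$ is nonempty and compact for $n\ge n_0$. With $h_n^-=\min H_n$ and $h_n^+=\max H_n$, we have $D_n<s(n)$ on $(0,h_n^-)$, $D_n>s(n)$ on $(h_n^+,\infty)$, and $h_n^+\to0$ almost surely.
\end{lemma}

\begin{proof}
The map $h\mapsto K_h$ is continuous in $L_1$, so $D_n(h)$ and $d(F,F_h)$ are continuous in $h$. For small $h$ we have $N_n(h)=1$ and hence $D_n(h)\le C/n$. As $h\to\infty$, both $\hat F_n^h$ and $F_h$ tend pointwise to $\KK(0)$, so both distances have lower limit at least $1/2$. This proves everything except $h_n^+\to0$.

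If $F=F_h$ for some $h$, then the Fourier transform of $K$ equals $1$ near zero, contrary to $k_\ell\ne0$. Hence $\inf_{h\ge\varepsilon}d(F,F_h)>0$ for every $\varepsilon>0$, and part 2 of Lemma \ref{bounds} gives $h_n^+\to0$.
\end{proof}

The following lemma reduces consistency to a statement about $nh$. For deterministic bandwidths and $K\ge0$, the equivalence is due to \citet{Dev}.

\begin{lemma}\label{reduce}
Let $J_n(h)=\|\hat f_h-f\|_1$, and let $h_n$ be data-dependent bandwidths.
\begin{enumerate}
\item If $h_n\to0$ and $nh_n\to\infty$ almost surely, then $J_n(h_n)\to0$ almost surely.
\item If $J_n(h_n)\to0$ in probability, then $nh_n\to\infty$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For a probability density $K$ this is Theorem 1 in Chapter 6 of \citet{DG}. In general, apply it to the normalized positive and negative parts of $K$.

2. Fix $M$. Choose $R$ such that $\tilde K(u)=|K(u)|\mathbb I(|u|>R)$ has integral at most $1/4$. Choose $\eta\in(0,1)$ such that every set of Lebesgue measure at most $2R\eta$ has probability at most $1/4$. For $h\le\eta/n$, integration over the complement of $\bigcup_i[X_i-Rh,X_i+Rh]$ gives $J_n(h)\ge1/2$.

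Next let $h=a/n$ with fixed $a\in[\eta,M]$, and put $\pi(x)=F(x+Rh)-F(x-Rh)$. Restricting the expectation to the event that $[x-Rh,x+Rh]$ contains no observation, we get
\[
\E|\hat f_h(x)-f(x)|\ge(1-\pi(x))^nf(x)-(1-\pi(x))^{n-1}(f*\tilde K_h)(x).
\]
Here $n\pi\to2Raf$ almost everywhere and $f*\tilde K_h\to f\int\tilde K$ in $L_1$. Therefore
\[
\liminf_{n\to\infty}\E J_n(a/n)\ge\tfrac34\int fe^{-2RMf}=:3\delta>0 .
\]
The Efron--Stein inequality gives $\operatorname{Var}J_n(a/n)\le C/n$. Since $|J_n(a/n)-J_n(a'/n)|\le\|K_a-K_{a'}\|_1$, a finite net of values of $a$ shows that $\PP(\inf_{h\le M/n}J_n(h)\ge\delta)\to1$. Hence $\PP(nh_n\le M)\to0$.
\end{proof}

We call the discrepancy principle \emph{strongly consistent} for $f$ if $\max_{h\in H_n}J_n(h)\to0$ almost surely, and \emph{weakly consistent} if $\min_{h\in H_n}J_n(h)\to0$ in probability. By Lemmas \ref{exist} and \ref{reduce}, strong consistency holds if, for every $M$,
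\begin{equation}\label{goal}
\text{almost surely, for all large }n,\qquad D_n(h)<s(n)\quad\text{for all }h\le M/n .
\end{equation}
Conversely, weak consistency implies that $nh_n^+\to\infty$ in probability.

Our first theorem needs no regularity of $s$. It already contains the consistency theorem under \eqref{old}, with $(\log\log n/n)^{1/2}$ lowered to $\log n/n$.

\begin{theorem}\label{simple}
Let $K$ be any kernel. If $\log n/n=O(s(n))$ and $\omega(1/n)=o(s(n))$, then the discrepancy principle is strongly consistent.
\end{theorem}

\begin{proof}
Fix $M$ and $\varepsilon>0$, and put $j=\lceil\varepsilon ns(n)\rceil$. By part 1 of Lemma \ref{bounds}, for large $n$,
\[
\PP(N_n(M/n)>j)\le n\left(\frac{e(1+M)\omega(1/n)}{\varepsilon s(n)}\right)^{j}\le n^{-2}.
\]
Hence $\sup_{h\le M/n}D_n(h)\le CN_n(M/n)/n=o(s(n))$ almost surely, which gives \eqref{goal}.
\end{proof}

For an exact criterion we have to exclude erratic thresholds. We call $s$ \emph{regular} if $n^\gamma s(n)$ is eventually nonincreasing for some $\gamma>0$, and each of $ns(n)$, $ns(n)/\log n$ and $ns(n)/\log^2n$ is eventually monotone. Every threshold function $cn^{-\gamma}(\log n)^a(\log\log n)^b$ with $0<\gamma\le1$ is regular. Put
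\[
m_n=\frac{2ns(n)}{c_d},\qquad \theta_n=\frac{\log n}{m_n}.
\]
Roughly, $m_n$ is the size that clusters of nearly coinciding observations must have in order to raise the discrepancy to $s(n)$. For regular $s$, the sequence $\theta_n$ has a limit in $[0,\infty]$, and $m_n\le m_{n'}\le(n'/n)m_n$ for large $n\le n'$.

The next lemma derives smoothness of $F$ from the mere existence of a large solution of \eqref{dp}. The identities for differences in its proof are those behind Marchaud's inequality \citep[Ch.~2]{DL}. We apply them to $F_n$ itself, and then double the sample size while halving the scale.

\begin{lemma}\label{inverse}
Let $K$ be any kernel and let $s$ be regular. If $nh_n^+\to\infty$ in probability, then for every $M$ and all large $n$
\begin{equation}\label{second}
\sup_{t\le M/n}\E\|\Delta_t^2F_n\|_\infty\le150\,s(n).
\end{equation}
Moreover, $\omega_2(1/n)=o(s(n))$.
\end{lemma}

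\begin{proof}
Choose $C_0$ such that $\|\Delta_uK\|_1\le1/4$ for $0<u\le1/C_0$. Let $h\ge C_0t$ and $R=F_n-\hat F_n^h$. From $\Delta_t^3F_n=\Delta_t^3R+(\Delta_t^2F_n)*(\Delta_tK_h)$ we get
\[
\|\Delta_t^3F_n\|_\infty\le8D_n(h)+\tfrac14Z_n(t),\qquad\text{where } Z_n(t):=\|\Delta_t^2F_n\|_\infty .
\]
If $\tau$ denotes the shift by $t$, then $4\Delta_t^2=\Delta_{2t}^2-(\tau+3)\Delta_t^3$. It follows that
\begin{equation}\label{key}
3Z_n(t)\le Z_n(2t)+32D_n(h)\qquad\text{for all }h\ge C_0t .
\end{equation}

Let $z_n(t)=\E Z_n(t)$. By Jensen's inequality, $z_n(t)\ge\|\Delta_t^2F\|_\infty$. Also $z_{n+1}(t)\le z_n(t)$, because $F_{n+1}$ is the average of its leave-one-out versions. The Hoffmann-J{\o}rgensen inequality \citep[see][Theorem 6.20]{LT} states that
$(\E\|\sum Y_i\|^2)^{1/2}\le C(\E\|\sum Y_i\|+b)$
for independent centered random vectors with $\|Y_i\|\le b$, where $C$ is universal. Applied to $\Delta_t^2(F_n-F)$, it yields
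\[
(\E Z_n(t)^2)^{1/2}\le C(z_n(t)+1/n).
\]
Use \eqref{key} with $h=h_n^+$ on the event $\{nh_n^+\ge C_0M\}$, and the Cauchy--Schwarz inequality on its complement. Uniformly in $t\le M/n$, this gives
\[
3z_n(t)\le z_n(2t)+32s(n)+o(1)\,(z_n(t)+1/n).
\]
So $\frac52z_n(t)\le z_n(2t)+33s(n)$ for large $n$.

Let $a_n$ be the left side of \eqref{second}. The last inequality at sample size $2n$, together with $z_{2n}\le z_n$ and $s(n)\le2s(2n)$, shows that
\[
\frac{a_{2n}}{s(2n)}\le\frac45\,\frac{a_n}{s(n)}+14
\]
for large $n$. Hence $\limsup a_n/s(n)\le70$ along the powers of two. Since $a_n$ is nonincreasing and $ns(n)$ is eventually nondecreasing, the upper limit over all $n$ is at most $140$. This proves \eqref{second}.

For integer $M$, \eqref{second} at sample size $Mn$ gives $\omega_2(1/n)\le150s(Mn)\le150M^{-\gamma}s(n)$ for large $n$. As $M$ is arbitrary, the last claim follows.
\end{proof}

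To show that large local fluctuations do occur, we use Poissonization. If the sample size is replaced by an independent Poisson variable with mean $n$, the counts in disjoint intervals become independent Poisson variables. The probability of an event for sample size $n$ is at most $e\sqrt n$ times its probability in this model. We need the following lower bound.

\begin{lemma}\label{poisson}
There is a universal $c>0$ such that $\PP(|U-a|\ge y)\ge c(1+y/\lambda)^{-36y}$ whenever $U$ is Poisson with mean $\lambda>0$, $a\in\mathbb R$ and $y\ge1$.
\end{lemma}

\begin{proof}
If $a\ge\lambda+y$, the probability is at least $\PP(U\le\lambda)$. This is bounded away from zero, by the central limit theorem for large $\lambda$ and by $\PP(U=0)$ for bounded $\lambda$.

Otherwise the probability is at least $\PP(U\ge\lambda+2y)$. For an integer $j=\lambda+u$ with $u>0$, the bound $j!\le e\sqrt j(j/e)^j$ gives
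\[
\PP(U=j)\ge(e\sqrt j)^{-1}(1+u/\lambda)^{-u}.
\]
Put $r=\sqrt{\lambda+2y}$. At least $r/2$ integers $j$ have $2y\le u\le2y+r$, and they satisfy $j\le2r^2$ and $u\le3\max(2y,\sqrt\lambda)$. For these, $(1+u/\lambda)^u$ is at most $e^9$ if $2y\le\sqrt\lambda$, and at most $(1+y/\lambda)^{36y}$ otherwise. Summing over $j$ proves the claim.
\end{proof}

The criterion involves the local averages $g_t=\Delta_tF/t$ of $f$, which are probability densities. For $0<t\le1$, $u\ge t$ and $1\le p\le p'\le\infty$,
\begin{equation}\label{norms}
\|g_t\|_p\ge c,\qquad \|g_u\|_p\le2\|g_t\|_p\le C\|g_t\|_{p'},\qquad \|g_t\|_\infty\le2t^{-1/p}\|g_t\|_p .
\end{equation}
The first bound follows from H\"older's inequality on a fixed bounded interval to which every $g_t$ gives mass at least $1/2$. For the second, cover an interval of length $u$ by at most $2u/t$ intervals of length $t$, and use $\|g_t\|_p\le\max(1,\|g_t\|_{p'})$. For the third, note that $g_{2t}\ge g_t(x)/2$ on $[x-t,x]$ and that $\|g_{2t}\|_p\le\|g_t\|_p$.

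In particular, $q_n=\|g_{1/n}\|_\infty$ satisfies $c\le q_n\le2q_{n'}$ for $n\le n'$. The identity $2\Delta_t=\Delta_{2t}-\Delta_t^2$ also gives
\begin{equation}\label{marchaud}
q_{2n}\le q_n+n\,\omega_2(1/n).
\end{equation}

For thresholds of smaller order than $\log n/n$, we assume that there are $C,c_0>0$ with
\begin{equation}\tag{K}\label{K}
|K(u)|\le\frac{C}{1+u^2},\qquad 2|\KK(u)-\mathbb I(u\ge0)|\le1-c_0\min(|u|,1)\qquad\text{for all }u .
\end{equation}
This holds for every bounded, symmetric and unimodal probability density with finite variance, including the Gaussian and Epanechnikov kernels. We can now state the main result.

\begin{theorem}\label{main}
Let $K$ be a kernel of order $\ell\ge2$ and let $s$ be regular. If $\theta_n\to\infty$, assume also \eqref{K}. For every density $f$ the following are equivalent:
\begin{enumerate}
\item The discrepancy principle is strongly consistent.
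\item The discrepancy principle is weakly consistent.
\item Both of the following conditions hold:
\begin{align}
\omega_2(1/n)&=o(s(n)),\tag{A}\label{A}\\
(e^{\theta_n}-1-\theta_n)\,\|g_{1/n}\|_{m_n}&=o(\log n).\tag{B}\label{B}
\end{align}
\end{enumerate}
If $\log n/n=O(s(n))$, then \eqref{B} is equivalent to
\begin{equation}\tag{B$'$}\label{Bp}
\omega(1/n)\log n/n=o(s(n)^2).
\end{equation}
If $\log^2n/n=O(s(n))$, then \eqref{B} follows from \eqref{A}.
\end{theorem}

\begin{proof}
Throughout, $n$ is large. We begin with the last two assertions. If $\theta_n$ is bounded, then $e^{\theta_n}-1-\theta_n\asymp\theta_n^2$, and \eqref{norms} gives $\|g_{1/n}\|_{m_n}\asymp q_n$ because $n^{1/m_n}=e^{\theta_n}$. So \eqref{B} and \eqref{Bp} both say that
\begin{equation}\label{Bq}
q_n\theta_n=o(m_n).
\end{equation}
Under \eqref{A}, summing \eqref{marchaud} over powers of two gives
\begin{equation}\label{qbound}
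q_n=o(m_n\log n).
\end{equation}
If $\log^2n=O(m_n)$, then $\theta_n=O(1/\log n)$, and \eqref{qbound} implies \eqref{Bq}.

Statement 1 trivially implies statement 2. Two implications remain.

\medskip\noindent
\emph{Statement 3 implies statement 1.} We fix $M$ and verify \eqref{goal}. If $\theta_n\to0$, parts 2 and 3 of Lemma \ref{bounds} show that, almost surely,
\[
\sup_{h\le M/n}D_n(h)=O\left(\omega_2(1/n)+\sqrt{\omega(1/n)\log n/n}+\log n/n\right)=o(s(n)).
\]
If $\theta_n$ has a positive finite limit, then \eqref{Bq} reads $\omega(1/n)=o(s(n))$, and Theorem \ref{simple} applies.

Now let $\theta_n\to\infty$. Then $\theta_n$ and $\psi_n:=e^{\theta_n}/\theta_n$ are eventually nondecreasing, and \eqref{B} reads $\psi_n\|g_{1/n}\|_{m_n}=o(m_n)$. By \eqref{norms}, this forces $\psi_n=o(m_n)$, that is, $e^{\theta_n}=o(\log n)$. In particular $m_n\ge\log n/\log\log n$.

We first show that \eqref{B} extends to larger exponents and finer scales:
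\begin{equation}\label{improve}
\psi_n\|g_t\|_p=o(p)\qquad\text{uniformly in }p\ge2m_n\text{ and }t\ge n^{-2}.
\end{equation}
Let $n'$ be the first integer after $n$ with $m_{n'}\ge p$. Then $m_{n'}\le2p$ and $\log n'=\theta_{n'}m_{n'}\ge2\log n$, so $t\ge1/n'$. Hence \eqref{norms} gives $\psi_n\|g_t\|_p\le C\psi_{n'}\|g_{1/n'}\|_{m_{n'}}=o(m_{n'})$, which is \eqref{improve}.

For $u\ge0$ let
\[
w(u)=\min\Big\{1-c_0\min(u,1),\ 2\int_{|v|\ge u}|K(v)|dv\Big\}.
\]
This function is continuous, nonincreasing and integrable, and $2|\KK(u)-\mathbb I(u\ge0)|\le w(|u|)$. Splitting the integral at $1$, we obtain for $\eta\ge1$
\begin{equation}\label{laplace}
\int_0^\infty(e^{\eta w}-1)\le\frac{e^\eta}{c_0\eta}+\eta e^{(1-c_0)\eta}\int_0^\infty w\le\frac{Ce^\eta}{\eta}.
\end{equation}
Let $\Omega_n$ be the event that $\max_x\sum_{i\le2n}w(n|x-X_i|/M)\ge m_n$. Outside $\Omega_n$, for all sample sizes $\nu\in[n,2n]$ and all $h\le M/\nu$,
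\[
D_\nu(h)<\frac{c_dm_n}{2\nu}\le s(\nu).
\]
It therefore suffices to prove that $\PP(\Omega_n)$ is summable along the powers of two.

Put $t=M/(n\theta_n)$, $\eta=\theta_n+1$ and
\[
W(y)=w\big(n(|y|-t)_+/M\big),\qquad T(x)=\sum_{i\le2n}W(x-X_i),\qquad \mu=2n\,f*(e^{\eta W}-1).
\]
On $\Omega_n$ we have $T\ge m_n$ on an interval of length $2t$, so that $\int(e^{\eta T}-1)\ge te^{\eta m_n}=tne^{m_n}$. Independence gives $\E e^{\eta T(x)}\le e^{\mu(x)}$. By Markov's inequality,
\begin{equation}\label{markov}
\PP(\Omega_n)\le\theta_ne^{-m_n}\int(e^\mu-1).
\end{equation}
By \eqref{laplace}, $\|\mu\|_1\le CM\psi_n=o(m_n)$. The nonempty upper level sets of $e^{\eta W}-1$ are intervals of length at least $2t$. Thus $\mu/\|\mu\|_1$ is a mixture of translates of the densities $g_u$ with $u\ge2t$, and \eqref{norms} gives $\|\mu\|_p\le CM\psi_n\|g_t\|_p$. By \eqref{improve}, $\|\mu\|_p\le p/6$ for all $p\ge2m_n$. Interpolation then gives $\|\mu\|_p\le m_n/3$ for $1\le p\le2m_n$. Consequently
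\[
\int(e^\mu-1)=\sum_{p\ge1}\frac{\|\mu\|_p^p}{p!}\le e^{m_n/3}+\sum_{p\ge1}(e/6)^p\le2e^{m_n/3}.
\]
So \eqref{markov} is at most $2\theta_ne^{-2m_n/3}$. Since $m_n\ge\log n/\log\log n$, this is summable along the powers of two.

\medskip\noindent
\emph{Statement 2 implies statement 3.} We have $nh_n^+\to\infty$ in probability, so Lemma \ref{inverse} gives \eqref{second} and \eqref{A}. If $m_n/\log^2n$ is eventually nondecreasing, then \eqref{B} follows as shown above. We may therefore assume that it is eventually nonincreasing. Then $m_{n^2}\le4m_n$, and $q_n=O(\log^3n)$ by \eqref{qbound}.

\emph{Step 1.} We show that, for a constant $c_1\in(0,1)$,
\begin{equation}\label{crude}
q_n(e^{c_1\theta_n}-1)=o(m_n).
\end{equation}
The idea is that one interval of high probability splits into many at sample size $\nu=n^2$. Fix $M$ and put
\[
t=M/\nu,\qquad y=600c_dm_n,\qquad \lambda=Mq_n/4 .
\]
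By \eqref{second}, $\nu\E\|\Delta_t^2F_\nu\|_\infty\le75c_dm_\nu\le y/2$. Hence the event $\{\nu\|\Delta_t^2F_\nu\|_\infty<y\}$ has probability at least $1/2$. On this event, the counts in the two halves of any interval $(x,x+2t]$ differ by less than $y$.

Take an interval of length $1/n$ and probability $q_n/n$, and cover it by at most $n/M$ disjoint intervals $(x,x+2t]$. Those of probability less than $2\lambda/\nu$ have total probability at most $q_n/(2n)$. Each of the others has probability at most $\omega(2t)=O(n^{-2}\log^3n)$. Since $q_n\ge c$, there are at least $\sqrt n$ of them.

After Poissonization at sample size $\nu$, each of these intervals has a half whose count has mean at least $\lambda$. Conditioning on the count in the other half and applying Lemma \ref{poisson}, we find
\[
\tfrac12\le en\exp\left(-c\sqrt n\,(1+y/\lambda)^{-36y}\right).
\]
It follows that $(1+y/\lambda)^{36y}\ge n^{1/4}$. With $c_1=(144\cdot600\,c_d)^{-1}$, this means $y/\lambda\ge e^{c_1\theta_n}-1$. The left side of \eqref{crude} is therefore at most $2400c_dm_n/M$. As $M$ is arbitrary, \eqref{crude} follows.

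If $\theta_n$ is bounded, \eqref{crude} gives \eqref{Bq} and we are done. From now on let $\theta_n\to\infty$. Then $c\le q_n\le m_ne^{-c_1\theta_n}$. Hence $\theta_n=O(\log\log n)$ and $m_n\ge\sqrt{\log n}\ge\theta_n$.

\emph{Step 2.} We show that a few tight clusters rule out all large bandwidths at once. Fix $M$ and let $i=\lceil2m_n/c_1\rceil$. By part 1 of Lemma \ref{bounds} and $m_n=o(\log n)$,
\[
\PP(N_n(M/n)>i)\le n\,(e(1+M))^ie^{-c_1\theta_ni}\le n^{-1}e^{O(m_n)}\to0 .
\]
By \eqref{K}, $\|\hat f_h\|_\infty\le CN_n(h)/(nh)\le2CN_n(M/n)/M$ for all $h\ge M/n$. So there is a constant $C_1$, independent of $M$, such that with probability tending to one
\begin{equation}\label{flat}
\sup_{h\ge M/n}\|\hat f_h\|_\infty\le C_1m_n/M .
\end{equation}
Put
\[
t=\frac{M}{C_1n\theta_n},\qquad j=\lfloor m_n+m_n/\theta_n\rfloor+1,
\]
and call an interval $(x,x+t]$ \emph{crowded} if it contains at least $j$ observations. Under \eqref{flat}, the increment of $F_n-\hat F_n^h$ over a crowded interval exceeds $m_n/n$ for every $h\ge M/n$. Set $k=1$ if $d=d_\infty$. If there are also $k$ disjoint crowded intervals, then $D_n(h)>c_dm_n/(2n)=s(n)$ for all $h\ge M/n$, and so $nh_n^+<M$.

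\emph{Step 3.} Suppose that \eqref{B} fails. Since $t\le1/n$ and $j\ge m_n$, \eqref{norms} gives a $\delta>0$, independent of $M$, such that
\[
\|g_t\|_j\ge\delta e^{-\theta_n}\log n
\]
along a subsequence. We restrict attention to this subsequence and choose $M\ge2e^4C_1/\delta$.

Partition the line into intervals $I$ of length $t$, and let $\lambda_I=n\int_If$. Then $\lambda_I\le q_n\le m_n$. Averaging over translates of the partition, we can arrange that
\[
\sum_I\lambda_I^j\ge t^{-1}(nt\|g_t\|_j)^j\ge n\,(nt\|g_t\|_j)^j .
\]
Note that $nt\log n=Mm_n/C_1$, $j\le2m_n$ and $\theta_nj\le\log n+2m_n$. After Poissonization, the number $Y$ of crowded intervals in the partition is a sum of independent indicators, and
\[
\E Y\ge e^{-m_n}\sum_I(\lambda_I/j)^j\ge ne^{-m_n}e^{-\theta_nj}\left(\frac{\delta M}{2C_1}\right)^j\ge e^{4j-3m_n}\ge e^{m_n}.
\]
Thus $\PP(Y<k)\le e^k\E e^{-Y}\le\exp(k-e^{m_n}/2)$. This is $o(n^{-1/2})$, because $m_n\ge\sqrt{\log n}$. Hence the original sample also has $k$ disjoint crowded intervals with probability tending to one. By Step 2, $\PP(nh_n^+<M)\to1$ along the subsequence, a contradiction.
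\end{proof}

For thresholds that decay like a power of $n$, the criterion depends neither on the kernel nor on the distance.

\begin{corollary}\label{power}
Let $K$ be any kernel and $s(n)\asymp n^{-\gamma}$ with $0<\gamma<1$. Then strong and weak consistency are both equivalent to
\[
\omega(t)=o(t^\gamma)\qquad(t\to0).
\]
They hold for all densities in $L_p$ if and only if $p\ge1/(1-\gamma)$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{simple}. By Lemma \ref{exist}, $h_n^+$ increases with the threshold. Weak consistency therefore gives $nh_n^+\to\infty$ in probability for some regular threshold $Cn^{-\gamma}$. Lemma \ref{inverse} and \eqref{marchaud} yield $q_{2n}\le q_n+o(n^{1-\gamma})$. Hence $q_n=o(n^{1-\gamma})$, which is the stated condition.

Let $p_0=1/(1-\gamma)$. A density in $L_p$ with $p\ge p_0$ lies in $L_{p_0}$, and H\"older's inequality gives
$\omega(t)\le t^\gamma\sup_x(\int_x^{x+t}f^{p_0})^{1/p_0}=o(t^\gamma)$.
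The density $\gamma x^{\gamma-1}$ on $(0,1)$ lies in $L_p$ for every $p<p_0$ and has $\omega(t)=t^\gamma$ for $t\le1$.
\end{proof}

In particular, all rules with $s(n)\asymp n^{-1/2}$ are strongly consistent for every $f\in L_2$, and all of them are inconsistent for $f(x)=1/(2\sqrt x)$ on $(0,1)$. This is density 8 in the simulations of \citet{Mil}, whose theorems do not decide the case. For Vapnik's rule $s(n)=0.6n^{-1/2}$, the mean bandwidths in his Table 3 give $nh\approx5.1$, $4.6$ and $4.5$ at $n=100$, $1000$ and $2500$, in agreement with the corollary.

Theorem \ref{main} also shows how small the threshold can be made.

\begin{corollary}\label{lowest}
Let $K$ be a kernel of order $\ell\ge2$ satisfying \eqref{K}, and let $s$ be regular. If
\begin{equation}\label{edge}
\log\log n-\frac{c_d\log n}{2ns(n)}\longrightarrow\infty,
\end{equation}
then the discrepancy principle is strongly consistent for every bounded density. If \eqref{edge} fails, it is not weakly consistent for any density. For $s(n)=a\log n/(n\log\log n)$, condition \eqref{edge} holds exactly when $a>c_d/2$.
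\end{corollary}

\begin{proof}
Condition \eqref{edge} is equivalent to $e^{\theta_n}-1-\theta_n=o(\log n)$. By \eqref{norms}, it is necessary for \eqref{B}. If $f$ is bounded, then $\omega_2(1/n)=O(1/n)$ and $\|g_{1/n}\|_{m_n}=O(1)$, so \eqref{A} holds and \eqref{edge} implies \eqref{B}.
\end{proof}

The following densities with a logarithmic peak show that neither condition in Theorem \ref{main} can be omitted.

\begin{example}
Let $f(x)$ be proportional to $\log^\beta(1/|x|)$ on $(-1,1)$, where $\beta\ge1$. As $t\to0$,
\[
\omega(t)\asymp t\log^\beta(1/t),\qquad \omega_2(t)\asymp t\log^{\beta-1}(1/t).
\]
For the second relation, write $\Delta_t^2F(x-t)=\int_0^t(f(x+u)-f(x-u))du$. Its absolute value is at most $t^2|f'(t)|$ for $|x|>2t$, and at most $\int_{-3t}^{3t}(f-f(3t))=2\int_0^{3t}y|f'(y)|dy$ for $|x|\le2t$. At $x=t$ it is at least $t^2|f'(2t)|$.

Take $\ell\ge2$ and $s(n)=(\log n)^a/n$ with $a\ge1$. Then \eqref{A} means $a>\beta-1$, and \eqref{B} means $a>(\beta+1)/2$. For $(a,\beta)=(4,5)$ only \eqref{A} fails. For $1\le a<2$ and $\beta=2a-1$ only \eqref{B} fails, so the exponent $2$ in the last assertion of Theorem \ref{main} is sharp. For $a=\beta=2$ the estimator is consistent although $\omega(1/n)\asymp s(n)$, so the condition of Theorem \ref{simple} is not necessary in general.
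\end{example}

It remains to consider thresholds such as $1/\log n$, which decay too slowly to be regular. Here the random part of $D_n$ is negligible.

\begin{theorem}\label{slow}
Let $K$ be any kernel, and suppose that $s(n)-s(2n)\ge n^{-1/3}$ for large $n$.
\begin{enumerate}
\item Strong consistency holds if and only if, for every $M$, $\sup_{h\le M/n}d(F,F_h)\le s(n)$ for all large $n$.
\item Weak consistency holds if and only if, for every $M$, $\inf_{h\ge M/n}d(F,F_h)\le s(n)$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{bounds}, $\sup_h|D_n(h)-d(F,F_h)|=o(n^{-1/3})$ almost surely.

1. The condition with $2M$ and $2n$ gives $\sup_{h\le M/n}D_n(h)\le s(2n)+o(n^{-1/3})<s(n)$, which is \eqref{goal}. Conversely, strong consistency implies $h_{2n}^->M/n$ with probability tending to one. Hence $\sup_{h\le M/n}d(F,F_h)\le s(2n)+o(n^{-1/3})\le s(n)$ for large $n$.

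2. In the same way, the condition gives $\inf_{h\ge M/n}D_n(h)<s(n)$ almost surely for large $n$. So $nh_n^+\to\infty$ almost surely, and Lemma \ref{reduce} applies to $h_n^+$. Conversely, weak consistency implies $h_{2n}^+\ge M/n$ with probability tending to one. At $h=h_{2n}^+$ we have $d(F,F_h)\le s(2n)+o(n^{-1/3})\le s(n)$.
\end{proof}

Every threshold function built from $n$ and constants by arithmetic operations, logarithms and exponentials is either regular or covered by Theorem \ref{slow}. Indeed, such functions are eventually monotone and of constant sign \citep{Har}. If the hypothesis of Theorem \ref{slow} fails, then $s(n)-s(2n)<n^{-1/3}$ for all large $n$. Summation gives $s(n)=O(n^{-1/3})$, so $s$ is regular with $\gamma=1/4$.

\section{Rates for the bandwidths}

Let $\ell\ge2$, and let $f$ belong to the Sobolev space $W^{\ell,1}$ of functions with integrable derivatives up to order $\ell$. Then $f$ is bounded, and $f^{(\ell-1)}$ is bounded and uniformly continuous. Taylor's formula gives, as $h\to0$,
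\begin{equation}\label{taylor}
d(F,F_h)=\Lambda h^\ell(1+o(1)),\qquad \Lambda=\frac{|k_\ell|}{\ell!}\,d(f^{(\ell-1)},0)>0 ;
\end{equation}
see \citet[Lemma 3.1]{Mil}. Extending \citet{ELR}, his Theorem 3.3 finds the asymptotic value of the bandwidth for $s(n)=cn^{-\gamma}$ with $\gamma<1/2$. For thresholds of order at most $(\log\log n/n)^{1/2}$, his Theorems 3.1 and 3.2 give bounds only. Lemma \ref{bounds} shows that the same formula remains valid well beyond $\gamma=1/2$.

\begin{theorem}\label{rate}
Let $K$ have order $\ell\ge2$ and let $f\in W^{\ell,1}$. If $(\log n/n)^{\ell/(2\ell-1)}=o(s(n))$, then almost surely
\[
h_n^\pm=(s(n)/\Lambda)^{1/\ell}(1+o(1)).
\]
\end{theorem}

\begin{proof}
Let $h$ be $h_n^-$ or $h_n^+$, so that $h\to0$ almost surely. By \eqref{taylor} and part 2 of Lemma \ref{bounds},
\[
s(n)=\Lambda h^\ell(1+o(1))+O\left(\sqrt{h\log n/n}+\log n/n\right).
\]
For every $\varepsilon>0$, Young's inequality gives $\sqrt{h\log n/n}\le\varepsilon h^\ell+C_\varepsilon(\log n/n)^{\ell/(2\ell-1)}$. The remainder is therefore $o(h^\ell+s(n))$, and the claim follows.
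\end{proof}

For $\ell=2$, $d=d_\infty$ and $s(n)=cn^{-1/2}$, every solution is thus asymptotic to
\[
\left(\frac{2c}{|k_2|\,\|f'\|_\infty}\right)^{1/2}n^{-1/4}.
\]
\citet{HW} obtained this expression as an approximation from a pointwise expansion. Theorem \ref{rate} shows that it is almost surely exact to first order.

\section{Conclusions}

The scale $(\log\log n/n)^{1/2}$ plays no role in the consistency of the discrepancy principle. For regular thresholds down to $\log^2n/n$, consistency is decided by the second modulus of smoothness of $F$ alone. Below this level, local fluctuations of the sample impose a second condition. At $c_d\log n/(2n\log\log n)$, random clusters make the method fail for every density.

For the usual kernels, Theorems \ref{main} and \ref{slow} together characterize consistency for every density, every Kolmogorov or Kuiper distance of fixed order, and every logarithmico-exponential threshold function. For irregular thresholds outside Corollary \ref{power} and Theorem \ref{slow}, we have only given sufficient conditions. We have also not determined the criterion near $1/n$ for kernels of order one, or below $\log n/n$ for kernels that violate \eqref{K}.

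\end{document}
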